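# Fixed-domain Rates for the Spatial Gaussian Process Model with Nugget when Only the Strata Are Recorded

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stratified design of Li, Sun and Zhu, a sampling point may lie anywhere in its cell, but its position is known. We ask what can be learned about the Matérn microergodic parameter when $n$ noisy observations come from $N$ strata and only the stratum of each is recorded. For every smoothness $\nu$ and dimension $d$, and $N$ at least a power of $n$, the minimax rate is $\min\{N,n^{d/(2\nu+d)}\}^{-1/2}$. For $\nu<1$, the Fisher information stays at $N/2$ throughout the range $n^{d/(4\nu+d)}\ll N\ll n^{d/(2\nu+d)}$, and the information per stratum rises at the lower end of this range. With a single stratum and $\nu<1$, consistent estimation survives the nugget, but only at a logarithmic rate. For the exponential covariance on an interval this rate is $(\log n)^{-1/2+o(1)}$. We deduce posterior contraction rates on average over the prior.

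## 1 Introduction

Consider the spatial regression model
$$Y(s)=\mathrm f(s)^{\mathsf T}\beta+X(s)+\varepsilon(s),\qquad s\in Q=[0,1]^d. \tag{1}$$
Here $\mathrm f$ is a vector of known functions, the errors are independent $\mathcal N(0,\tau)$, and $X$ is an independent centered Gaussian field with the Matérn spectral density
$$c_0\,\theta\,(\alpha^2+\|w\|^2)^{-\nu-d/2},\qquad c_0=\Gamma(\nu+d/2)/\{\Gamma(\nu)\pi^{d/2}\}.$$
The smoothness $\nu$ is known. We are interested in the microergodic parameter $\theta$, which determines the equivalence class of the law of $X$ when $d\le3$ (Zhang 2004). Two exponents will recur:
$$a_1=\frac d{2\nu+d},\qquad a_2=\frac d{4\nu+d}.$$

When the sampling points are known, estimation of $\theta$ is now well understood. Chen, Simpson and Ying (2000) found the rate $n^{-a_1/2}$ for $d=1$, $\nu=1/2$. Tang, Zhang and Banerjee (2021) obtained it on grids under an eigenvalue assumption. Li, Sun and Zhu (2022) proved posterior contraction at essentially the rate $n^{-a_2/2}$ for stratified designs. Castruccio (2026) has since shown that no design carries information of larger order than $n^{a_1}$, and that maximum likelihood is efficient on designs without large gaps.

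The theorem of Li, Sun and Zhu is uniform over the positions of the points within their cells, yet both their likelihood and their estimators use those positions. This raises a question: how much of the information about $\theta$ comes from the positions, and how coarse can the cells be if the positions are withheld? The question arises whenever individual measurements are released with a grid square in place of coordinates. Methods for uncertain locations have been developed by Cressie and Kornak (2003), Fanshawe and Diggle (2011), and Cervone and Pillai (2015). The last paper points out that the usual asymptotic theory need not apply, and we know of no fixed-domain rates in this literature.

The problem differs from observing block averages. The data are not Gaussian, and each stratum supplies a sample from the whole distribution of the values of the field over it. That distribution can contain unlimited information: Brownian local time, for instance, reveals the diffusion coefficient through its quadratic variation (Perkins 1982).

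We give three answers. First, when $N$ grows polynomially in $n$, the nugget limits each stratum to a bounded amount of information. The minimax rate is then $\min(N,n^{a_1})^{-1/2}$. Thus about $n^{a_1}$ strata are necessary and sufficient for the best rate available with exact coordinates.

Second, for $\nu<1$ the information has a plateau. Its constant is exactly that of noiseless block averages when $n^{a_2}\ll N\ll n^{a_1}$, and it is strictly larger once $N=O(n^{a_2})$. So the exponent of Li, Sun and Zhu is a sharp threshold in this experiment.

Third, for $\nu<1$ both $\theta$ and $\tau$ remain estimable when $N=1$, although the nugget makes the rate for $\theta$ logarithmic. We determine its exponent for $d=1$, $\nu=1/2$.

The information bounds represent the score through Gaussian integration by parts, as Gloter and Gobet (2008) did for integrated diffusions. We combine this with the moment comparison for normal mixtures used by Wu and Yang (2020). The new step is to reproduce the effect of a change in $\theta$ on many moments of every stratum by a Cameron–Martin shift of controlled cost.

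Section 2 states the information bounds. Section 3 constructs the estimators and gives the rates. Section 4 lists what remains open. All proofs are in the Supplementary Material.

## 2 General Theory for the Information in Stratum-Labelled Data

Write $\mathrm m=\mathrm f^{\mathsf T}\beta$, $Z=\mathrm m+X$, $\vartheta=(\theta,\alpha,\tau,\beta)$ and $\ell=\lceil\nu+d/2\rceil$.

**Assumption 1.** The domain is divided into $N=h^{-d}$ cubes $Q_j=s_j+hQ$, where $1/h$ is an integer. Each contains $r\ge2$ uniformly distributed sampling points, so $n=rN$. The points are independent of each other, of $X$ and of the errors. The data $\mathcal D_n$ are the $n$ values of (1) and their stratum labels.

**Assumption 2.** The components of $\mathrm f$ have bounded derivatives up to order $\ell$ on $Q$.

Both assumptions are in force throughout. Fix a compact box $\Theta\subset(0,\infty)^3\times\mathbb R^p$ whose $\theta$-side has positive length. Constants $C,c>0$ may depend on $\nu,d,\mathrm f,\Theta$, but not on $n$, $N$ or $\vartheta\in\Theta$. Let $I_{n,N}$ be the Fisher information of $\mathcal D_n$ about $\log\theta$, with $(\alpha,\tau,\beta)$ held fixed.

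**Theorem 1 (Information Upper Bound).** *For every $\nu>0$ and $d\ge1$ there is $\kappa=\kappa(\nu,d)<\infty$ such that*
$$I_{n,N}\le C\min\Big\{N\Big(\frac{\log n}{\log 2N}\Big)^{\kappa},\ n^{a_1}\Big\}.$$

If $N\ge n^a$ for some $a>0$, the logarithmic factor is bounded. Theorem 4 below shows that it cannot be dropped in general.

The exact averages of $X$ over the strata form a Gaussian scale family with information $N/2$. The next theorem says when the data are worth precisely this much.

**Theorem 2 (Information Plateau).** *Let $\nu<1$ and $N\to\infty$.*

*(i) If $N/n^{a_2}\to\infty$ and $N/n^{a_1}\to0$, then $I_{n,N}/N\to1/2$.*

*(ii) If $N=O(n^{a_2})$, then $\liminf I_{n,N}/N>1/2$.*

In other words, additional observations bring no first-order gain while $N^{2\nu/d}\ll r\ll N^{4\nu/d}$. The gain resumes when the sampling error $r^{-1/2}$ falls to $h^{2\nu}$, the size of the variance of $Z$ within a stratum.

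## 3 Estimators and Explicit Rates

### 3.1 Construction of Estimators

*Many strata.* We apply higher-order quadratic variations (Loh 2015) to block means, in the spirit of pre-averaging (Jacod et al. 2009). Let $\bar Y_j$ and $S_j^2$ be the sample mean and unbiased sample variance in $Q_j$. For a quadratic polynomial $q$ on $\mathbb R^N$, put
$$\widehat q=q(\bar Y)-\frac1{2r}\sum_j(\partial_j^2q)\,S_j^2. \tag{2}$$

Let $H$ be the smallest multiple of $h$ that is at least $n^{-1/(2\nu+d)}$. Group the strata into cubes of side $H$, indexed by $\mathbf i$, and discard incomplete cubes. For $x\in\mathbb R^N$, let $x_{\mathbf i}$ be the average of its coordinates in cube $\mathbf i$. Define
$$\nabla_\ell x_{\mathbf i}=\sum_{l=0}^\ell(-1)^l\binom\ell l x_{\mathbf i+l\mathbf e_1},\qquad q_H(x)=\frac{\operatorname{ave}_{\mathbf i}(\nabla_\ell x_{\mathbf i})^2}{g_0H^{2\nu}},$$
where the average is over all available differences and
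$$g_0=c_0\int\Psi(w)\|w\|^{-2\nu-d}dw,\qquad \Psi(w)=\Big(2\sin\frac{w_1}2\Big)^{2\ell}\prod_{i=1}^d\frac{\sin^2(w_i/2)}{(w_i/2)^2}.$$

Let $u_0=\lceil d/4\rceil$. Choose weights $\varpi_1,\dots,\varpi_{u_0}$ with $\sum\varpi_u=1$ and $\sum\varpi_uu^{2i}=0$ for $1\le i<u_0$. The estimator $\widehat\theta_n$ is $\sum\varpi_u\widehat q_{uH}$, projected onto the $\theta$-side of $\Theta$. For $d\le4$ only $\widehat q_H$ is used. If there are too few cubes to form the differences, take any constant in that interval.

*One stratum.* Let $\nu<1$, and set
$$\varphi(u)=\int_Qe^{\imath uZ(s)}ds,\qquad \mathcal E(U)=\int_1^2|\varphi(Uu)|^2du,\qquad b=\min\Big\{\frac12,\frac{2(1-\nu)}\nu\Big\}.$$
Proposition S.1 shows that $\mathcal E(U)=e(\theta,U)\{1+O_P(U^{-b})\}$, where
$$e(\theta,U)=\theta^{-d/(2\nu)}U^{-d/\nu}\int_1^2\!\!\int_{\mathbb R^d}e^{-c_\nu u^2\|x\|^{2\nu}/2}\,dx\,du,\qquad c_\nu=\frac{2^{1-2\nu}\Gamma(1-\nu)}{\Gamma(1+\nu)}.$$

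Direct deconvolution reaches only frequencies of order $\sqrt{\log n}$. Since $Z$ is bounded, polynomial extrapolation reaches further, as in Meister (2007). Choose $U\to\infty$ and integers $k$ with $U=o(k)$ and $k=o(\log n/\log\log n)$. Let $\widehat\varphi_t$ be the degree $k$ Taylor polynomial at zero of
$$u\mapsto e^{tu^2/2}\,n^{-1}\sum_ie^{\imath uY_i}.$$
Define $\widehat{\mathcal E}_t$ from $\widehat\varphi_t$ as $\mathcal E$ is defined from $\varphi$. Let $(\widetilde\theta_n,\widetilde\tau_n)$ minimize
$$\max_{U'\in\{\sqrt U,\,U,\,4U\}}(U')^b\,\big|\widehat{\mathcal E}_t(U')/e(\theta',U')-1\big| \tag{3}$$
over $(\theta',t)$ in the $(\theta,\tau)$-face of $\Theta$.

### 3.2 Minimax and Posterior Contraction Rates

**Theorem 3 (Minimax Rate for Many Strata).** *For every $\nu>0$ and $d\ge1$,*
$$\sup_{\Theta}\mathbb E_\vartheta(\widehat\theta_n-\theta)^2\le C/\min(N,n^{a_1}).$$
*If $N\ge n^a$ for a fixed $a>0$, every estimator has maximal mean squared error at least $c_a/\min(N,n^{a_1})$, even when $(\alpha,\tau,\beta)$ is known.*

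**Theorem 4 (Rates for One Stratum).** *Let $N=1$.*

*(i) If $\nu<1$, then $\widetilde\theta_n-\theta=O_P(U^{-b})$ and $\widetilde\tau_n-\tau=O_P(U^{-2-b})$ for every $\vartheta\in\Theta$.*

*(ii) Let $d=1$ and $\nu=1/2$, and fix $(\alpha,\tau,\beta)$. For every $\epsilon>0$, every probability density $\pi$ on $(0,\infty)$, and all possibly randomized estimators $T_n$,*
$$\int\mathbb P_\vartheta\big\{|T_n-\theta|\le(\log n)^{-1/2-\epsilon}\big\}\,\pi(\theta)\,d\theta\to0.$$

For $\nu\le4/5$ we have $b=1/2$, so the rate in (i) depends on neither the smoothness nor the dimension.

Now let $\Pi$ be a fixed proper prior on $(0,\infty)^3\times\mathbb R^p$. We measure posterior concentration by
$$\mathcal C_n(\delta)=\int\mathbb E_\vartheta\,\Pi\big(|\theta'-\theta|\le\delta\mid\mathcal D_n\big)\,\Pi(d\vartheta).$$
This averages over the true parameter. It is a weaker notion than contraction at every parameter value, but it requires no tail condition on the prior.

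**Theorem 5 (Posterior Contraction Rates).** *Let $\Pi$ have a Lebesgue density, and let $M_n\to\infty$.*

*(i) If $N\ge n^a$ and $\delta_n=\min(N,n^{a_1})^{-1/2}$, then $\mathcal C_n(M_n\delta_n)\to1$ and $\mathcal C_n(\delta_n/M_n)\to0$.*

*(ii) If $N=1$ and $\nu<1$, then*
$$\mathcal C_n\{M_n(\log\log n/\log n)^b\}\to1,\qquad \mathcal C_n\{(\log n)^{-\kappa/2}/M_n\}\to0.$$
*When $d=1$ and $\nu=1/2$, any number greater than $1$ may replace $\kappa$.*

## 4 Discussion

Three questions remain open. First, for one stratum the upper and lower logarithmic exponents are matched only when $d=1$ and $\nu=1/2$. For $\nu\ge1$ we have only the information bound.

Second, the $k$th central moment of a stratum becomes visible when $N$ falls to $n^{d/(2k\nu+d)}$, if $\nu<1$. We expect a plateau between each two consecutive thresholds. Theorem 2 proves only the first plateau and the rise that ends it, and it treats the nuisance parameters as known.

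Third, it would be useful to have a version of Theorem 5 at each fixed true parameter, together with the limiting shape of the posterior.

# Supplementary Material

Fix $\gamma=\min(\nu,1)/2$, and let $[g]_\gamma$ be the Hölder seminorm. A bar denotes the vector of stratum averages of a function.

Let $X$ be a centered Gaussian element with Cameron–Martin space $\mathcal H$. Call $\Delta$ a *divergence* of a random direction $V$ if $\mathbb E\,\partial_VG(X)=\mathbb E\,G(X)\Delta$ for smooth functionals $G$ that have polynomial growth together with their derivative. Divergences add. We use two standard facts.

**(D1)** The conditional expectation of $X$ given $i$ linearly independent linear functionals has a divergence distributed as $\chi^2_i-i$.

**(D2)** An element $V$ of the Malliavin space $\mathbb D^{1,2}(\mathcal H)$ has a centered divergence with $\mathbb E\Delta^2\le\mathbb E\|V\|^2+\mathbb E\|DV\|_{\rm HS}^2$ (Nualart 2006, Proposition 1.3.1).

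For the Matérn field, $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with norms equivalent uniformly over $\Theta$.

## S1 Auxiliary Lemmas and Proof of Theorem 1

### S1.1 Technical Lemmas

**Lemma S.1.** *Let $P$ be the tensor Lagrange interpolant of $x\mapsto X(s+hx)$ on $\{0,\dots,\ell\}^d$, and put $R(x)=h^{-\nu}\{X(s+hx)-P(x)\}$. Then $\|R\|_{C^\gamma(Q)}$ has Gaussian tails, uniformly in $s$ and $h\le1$.*

*Proof.* Let $e_x(w)$ be the interpolation error of $e^{\imath w^{\mathsf T}x}$. Then $|e_x(w)-e_y(w)|$ is at most $C\|x-y\|\|w\|^\ell$ for $\|w\|\le1$, and at most $C\min(1,\|x-y\|\|w\|)$ otherwise. Hence, for $\gamma<\gamma'<\min(\nu,1)$,
$$\operatorname{Var}\{R(x)-R(y)\}\le C\int|e_x-e_y|^2\|w\|^{-2\nu-d}dw\le C\|x-y\|^{2\gamma'}.$$
Since $R(0)=0$, the theorems of Kolmogorov and Fernique give the claim. ∎

**Lemma S.2.** *Let $V$ have divergence $\Delta$, with $(X,V,\Delta)$ independent of the sampling points and errors. Put $g=X-V$, and let $\omega_j$ be the oscillation of $Z$ on $Q_j$. Then*
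$$2I_{n,N}^{1/2}\le(\mathbb E\Delta^2)^{1/2}+\Big(\frac n\tau\sum_j\mathbb E\,\eta_j\|g\|^2_{L^2(Q_j)}\Big)^{1/2} \tag{S.1}$$
*with $\eta_j=1$. If $\int_{Q_j}p(Z)g=0$ for all polynomials $p$ of degree less than $k$, one may take*
$$\eta_j=\min\{1,(70\,\omega_j^2/k\tau)^k\}.$$

*Proof.* Given $Z$, an observation from $Q_j$ has density $p_j(y)=N\int_{Q_j}\phi_\tau(y-Z(s))ds$, where $\phi_\tau$ is the $\mathcal N(0,\tau)$ density. Let $\mathcal L$ be the product of these densities at the data.

Multiplying $\theta$ by $e^t$ multiplies $X$ by $e^{t/2}$. Twice the derivative of the marginal likelihood is therefore
$$\mathbb E\,\partial_X\mathcal L=\mathbb E\,\mathcal L\,(\Delta+\partial_g\log\mathcal L).$$
So twice the score is the conditional expectation of $\Delta+\partial_g\log\mathcal L$ given the data. Given $(X,V)$, the second term is centered with variance $r\sum_jJ_j$, where $J_j=\int(\partial_gp_j)^2/p_j$. It suffices to show $J_j\le\eta_jN\|g\|^2_{L^2(Q_j)}/\tau$. For $\eta_j=1$ this is the Cauchy–Schwarz inequality.

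For the second bound, write $y=\bar Z_j+\sqrt\tau x$, $Z=\bar Z_j+\sqrt\tau\zeta$ and $u=\omega_j^2/\tau$. Then
$$\phi_\tau(y-Z)=\phi_\tau(y-\bar Z_j)e^{x\zeta-\zeta^2/2}=\phi_\tau(y-\bar Z_j)\sum_i\mathrm{He}_i(x)\zeta^i/i!.$$
Jensen's inequality gives $p_j\ge\phi_\tau(y-\bar Z_j)e^{-u/2}$. Differentiate the series in the direction $g$. The moment conditions and the orthogonality of the Hermite polynomials show that we may take
$$\eta_j=e^{u/2}\sum_{i\ge k}\frac{(i+1)u^i}{i!}\le e^{5u/2}\frac{(2u)^k}{k!}.$$
If $u\le k$, this is at most $(70u/k)^k$. If $u>k$, the claimed bound is the one with $\eta_j=1$. ∎

In the next lemma, $\partial_i$ is the derivative along the $i$th element $e_i$ of an orthonormal basis of $\mathcal H$, taken with $p$ held fixed.

**Lemma S.3.** *Let $\mathcal P$ be a finite-dimensional space. Let $A:\mathcal P\to\mathcal H$ and $F:\mathcal P\to\mathbb R$ be random linear maps that belong to $\mathbb D^{1,q}$ for all $q$. Suppose there are a random norm $|\cdot|$ on $\mathcal P$ and variables $\Lambda\ge1$, $\rho\ge0$ with all moments such that*
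$$|p|\le\Lambda\|Ap\|,\qquad\sum_i\sup_{|p|\le1}\|\partial_iAp\|^2\le\Lambda^2,$$
$$\sup_{|p|\le1}F(p)^2+\sum_i\sup_{|p|\le1}\{\partial_iF(p)\}^2\le\rho^2.$$
*Then there is $V\in\bigcap_q\mathbb D^{1,q}(\mathcal H)$ with $\langle Ap,V\rangle=F(p)$ for all $p$, and $\|V\|+\|DV\|_{\rm HS}\le4\Lambda^3\rho$.*

*Proof.* Give $\mathcal P$ a deterministic inner product. For $t>0$, set $G=A^*A+t$, $p_t=G^{-1}F$ and $V_t=Ap_t$. These belong to every $\mathbb D^{1,q}$.

For any linear form $F'$, the vector $p=G^{-1}F'$ satisfies $\|Ap\|^2\le F'(p)\le|F'|_*\Lambda\|Ap\|$, where $|\cdot|_*$ is the dual norm. Thus $\|AG^{-1}F'\|\le\Lambda|F'|_*$. In particular, $\|V_t\|\le\Lambda\rho$ and $|p_t|\le\Lambda^2\rho$. Next,
$$\partial_iV_t=(I-AG^{-1}A^*)(\partial_iA)p_t+AG^{-1}\{\partial_iF-(\partial_iA)^*V_t\}.$$
Since $0\preceq AG^{-1}A^*\preceq I$, we get $\|DV_t\|_{\rm HS}\le3\Lambda^3\rho$.

As $A$ is injective, $V_t$ and $DV_t$ converge almost surely when $t\downarrow0$. Dominated convergence and the closedness of $D$ finish the proof. ∎

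### S1.2 Proof of Theorem 1

*Step 1: coarse scales.* Let $V_0$ be the conditional expectation of $X$ given its values on $h\mathbb Z^d\cap[0,1+\ell h]^d$. By (D1), its divergence has variance at most $CN$. By Lemma S.1, $\mathbb E(X-V_0)(s)^2\le Ch^{2\nu}$ on $Q$.

This construction works with any mesh $h'$ in place of $h$. Using (S.1) with $\eta_j=1$ gives $I_{n,N}\le C(h'^{-d}+nh'^{2\nu})$. The choice $h'\asymp n^{-1/(2\nu+d)}$ yields the bound $Cn^{a_1}$.

*Step 2: independent components in the strata.* Let $\mathcal H_Q$ consist of the functions in $H^{\nu+d/2}(\mathbb R^d)$ that vanish outside $Q$. Norm it by a large fixed multiple of the Sobolev–Slobodeckij norm. Put $E_jg=h^\nu g\{(\cdot-s_j)/h\}$. Then
$$\Big\|\sum_jE_jg_j\Big\|_{\mathcal H}^2\le\sum_j\|g_j\|^2_{\mathcal H_Q}.$$
Indeed, $E_j$ does not increase the Sobolev–Slobodeckij norm, and at almost every pair of points at most two summands contribute to its double integral.

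Let the $\xi_j$ be independent copies of the continuous Gaussian field with Cameron–Martin space $\mathcal H_Q$. The last inequality says that the covariance of $X$ dominates that of $\sum E_j\xi_j$. We may therefore realize
$$X=X'+\sum_jE_j\xi_j, \tag{S.2}$$
with $X'$ Gaussian and independent of the $\xi_j$. Each $E_j\xi_j$ vanishes on $h\mathbb Z^d$, so $V_0$ depends only on $X'$.

*Step 3: matching $k$ moments in one stratum.* Condition on $X'$ and fix $j$. For $x\in Q$, set
$$z(x)=h^{-\nu}Z(s_j+hx),\qquad y(x)=h^{-\nu}(X-V_0)(s_j+hx).$$
Each equals $\xi_j$ plus a function of $X'$. Let $\omega$ be the oscillation of $z$.

The variables $\|y\|_{L^2}$, $1/\omega$ and $[z]_\gamma/\omega$ have uniformly bounded unconditional moments of every order:

- For $\|y\|_{L^2}$ this follows from Step 1.
- The values of $\xi_j$ at any $i$ distinct interior points have a bounded joint density, and $z(0)$ does not involve $\xi_j$. Hence $\mathbb P(\omega\le t\mid X')\le C_it^i$.
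- By Lemma S.1 and Taylor's formula for $\mathrm m$, $z$ is a polynomial of bounded degree plus a remainder $R$ whose $C^\gamma$ norm has bounded moments. Equivalence of norms on polynomials modulo constants gives $[z]_\gamma\le C(\omega+\|R\|_{C^\gamma})$.

Apply Lemma S.3 to $\xi_j$, with $\mathcal P$ the polynomials of degree less than $k$ and
$$|p|=\max_{z(Q)}|p(\cdot)|,\qquad\langle Ap,g\rangle=\int_Qp(z)g,\qquad F(p)=\int_Qp(z)y.$$
Markov's polynomial inequality bounds $p'$ by $2k^2|p|/\omega$ on $z(Q)$. Hence $p(z)$ has constant sign and modulus at least $|p|/2$ on some ball in $Q$ of radius
$$t=c\,\{\omega/(k^2[z]_\gamma)\}^{1/\gamma}.$$
A smooth bump on this ball has integral at least $ct^d$ and norm at most $Ct^{-\nu}$. Therefore $\|Ap\|\ge ct^{\nu+d}|p|$.

The derivatives are
$$\langle\partial_iAp,g\rangle=\int p'(z)e_ig,\qquad\partial_iF(p)=\int\{p'(z)y+p(z)\}e_i,$$
and $\sum\|e_i\|_{L^2}^2=\mathbb E\|\xi_j\|_{L^2}^2<\infty$. The hypotheses of the lemma thus hold with
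$$\Lambda=C(1+t^{-\nu-d}+k^2/\omega),\qquad\rho=C(1+\|y\|_{L^2})(1+k^2/\omega).$$
We obtain $v_j\in\mathcal H_Q$, depending only on $(X',\xi_j)$, such that $\int p(z)(y-v_j)=0$ for all $p\in\mathcal P$. Moreover, for some $\kappa=\kappa(\nu,d)$,
$$\mathbb E(\|v_j\|+\|Dv_j\|_{\rm HS})^4\le Ck^{2\kappa}.$$

*Step 4: conclusion.* Put $V=V_0+\sum E_jv_j$. Given $X'$, the divergences of the $v_j$ are independent and centered. By (D2), $V$ has a divergence with $\mathbb E\Delta^2\le CNk^\kappa$. The residual $g=X-V$ satisfies the moment conditions of Lemma S.2, and
$$(\mathbb E\|g\|^4_{L^2(Q_j)})^{1/2}\le Ck^\kappa/N.$$

We have $\omega_j\le Ch^\gamma[Z]_\gamma$, and $[Z]_\gamma$ has Gaussian tails. Consequently,
$$\mathbb E\eta_j^2\le(h^\gamma/2)^{2k}+\mathbb P(140\,\omega_j^2>k\tau h^\gamma)\le(h^\gamma/2)^{2k}+Ce^{-ckh^{-\gamma}}\le C(2N)^{-ck}.$$
Take $k=\lceil C_1\log n/\log2N\rceil$, with $C_1$ so large that this is at most $Cn^{-2}$. The second term of (S.1) is then at most $Ck^{\kappa/2}$. Hence $I_{n,N}\le CNk^\kappa$. ∎

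## S2 Proof of Theorem 2

**Lemma S.4.** *The statistic (2) satisfies $\mathbb E(\widehat q\mid Z)=q(\bar Z)$ and*
$$\mathbb E\operatorname{Var}(\widehat q\mid Z)\le C\big\{r^{-1}\mathbb E\|\nabla q(\bar Z)\|^2+r^{-2}\|\nabla^2q\|_F^2\big\}.$$

*Proof.* Put $u_j=\bar Y_j-\bar Z_j$. Then
$$\widehat q-q(\bar Z)=\sum_j\partial_jq(\bar Z)u_j+\sum_{j<j'}(\partial_j\partial_{j'}q)u_ju_{j'}+\frac12\sum_j(\partial_j^2q)(u_j^2-S_j^2/r).$$
Given $Z$, each of the three sums has centered, uncorrelated terms. We have $\mathbb Eu_j^4\le C/r^2$ and $\mathbb ES_j^4\le C$, and $\partial_jq(\bar Z)$ is Gaussian. The Cauchy–Schwarz inequality gives the bound. ∎

*Upper bound in (i).* Take $V=\mathbb E(X\mid\bar X)$, so that $\mathbb E\Delta^2=2N$. The residual $R=X-V$ has mean zero on every stratum, and Lemma S.2 applies with $k=1$. Since $\nu<1$, we have $\mathbb ER(s)^2\le Ch^{2\nu}$ and $\mathbb E\omega_j^4\le Ch^{4\nu}$. Therefore
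$$2I_{n,N}^{1/2}\le(2N)^{1/2}+C(nh^{4\nu})^{1/2}.$$
The condition $N/n^{a_2}\to\infty$ is exactly $nh^{4\nu}=o(N)$.

*Lower bound in (i).* In both parts of the theorem, $\eta:=1/(rh^{2\nu})\to0$. Let $\Sigma$ be the covariance of $\bar X$ at the true parameter. By (S.2), $\Sigma\succeq ch^{2\nu}I$. Let $T_1=\widehat q_1$, where
$$q_1(x)=(x-\bar{\mathrm m})^{\mathsf T}\Sigma^{-1}(x-\bar{\mathrm m}).$$
Lemma S.4 gives $\mathbb E\operatorname{Var}(T_1\mid Z)=O(N\eta)$. Thus $\operatorname{Var}T_1=2N+o(N)$, while $\partial\mathbb ET_1/\partial\log\theta=N$. The Cramér–Rao inequality, applied to this polynomial statistic, gives $I_{n,N}\ge N/2+o(N)$.

*Proof of (ii).* Norms without subscripts in this part are in $L^2(Q)$ or $\mathbb R^N$. For $1/h\ge\ell$ and $g\in\mathcal H$,
$$\|g\|^2\le C\big(h^{2\nu+d}\|g\|^2_{\mathcal H}+N^{-1}\|\bar g\|^2\big). \tag{S.3}$$
To see this, note that a polynomial of degree less than $\ell$ is determined by its stratum means on a cube of $\ell^d$ strata. Apply the Bramble–Hilbert lemma on each such cube, rescale, and sum over the cubes, which have bounded overlap.

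Write $V=K\bar X$. The linear map $K$ does not depend on $\theta$, and $\|Kx\|_{\mathcal H}^2=x^{\mathsf T}\Sigma^{-1}x$. The field $R$ is independent of $\bar X$, and its Cameron–Martin space is $\{g\in\mathcal H:\bar g=0\}$. Hence (S.3) gives
$$\|Kx\|^2\le C\|x\|^2/N,\qquad\|\operatorname{Cov}R\|_{\rm op}\le Ch^{2\nu+d}. \tag{S.4}$$
Conditioning additionally on $X'$ in (S.2) shows that $\mathbb E\|R\|^2\ge ch^{2\nu}$.

Let $\mathsf P$ be the projection in $L^2(Q)$ that removes the stratum means. Define
$$q_2(x)=Nh^{-2\nu}\|\mathsf P\{\mathrm m+K(x-\bar{\mathrm m})\}\|^2,\qquad T_2=h^{-2\nu}\sum_j(S_j^2-\tau)-\widehat q_2.$$
Then
$$\mathbb E(T_2\mid Z)=Nh^{-2\nu}\big\{\|R\|^2+2\langle R,\mathsf P(\mathrm m+V)\rangle\big\}. \tag{S.5}$$
Its mean is proportional to $\theta$, so $\partial\mathbb ET_2/\partial\log\theta\ge cN$.

We have $\mathbb E\|\mathsf P(\mathrm m+V)\|^2\le\mathbb E\|\mathsf PZ\|^2\le Ch^{2\nu}$. With (S.4), this shows that (S.5) has variance $O(N)$. With Lemma S.4 it also gives
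$$\mathbb E\operatorname{Var}(T_2\mid Z)\le CN\{\eta+1/(rh^{4\nu})\},$$
which is $O(N)$ because $N=O(n^{a_2})$.

The conditional mean of (S.5) given $\bar X$ is constant, so (S.5) is uncorrelated with $q_1(\bar Z)$. It follows that $\operatorname{Cov}(T_1,T_2)=O(N\sqrt\eta)$. The Cramér–Rao inequality for $T_1+tT_2$ now yields
$$\liminf\frac{I_{n,N}}N\ge\frac{(1+ct)^2}{2+Ct^2}.$$
This exceeds $1/2$ for small $t>0$. ∎

## S3 Proof of Theorem 3

The lower bound follows from Theorem 1 and the van Trees inequality (Gill and Levit 1995). That inequality bounds the maximal mean squared error on an interval from below by $c/(1+\sup I_{n,N})$.

For the upper bound, note that $H^{-d}\asymp\min(N,n^{a_1})$. We may assume that $H$ is small.

*Fluctuation of the field.* The variables $H^{-\nu}\nabla_\ell\bar X_{\mathbf i}$ form a stationary Gaussian lattice field. Its spectral density is at most
$$C\sum_{\mathbf k\in\mathbb Z^d}\Psi(w+2\pi\mathbf k)\|w+2\pi\mathbf k\|^{-2\nu-d},$$
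which is bounded because $2\ell\ge2\nu+d$. Hence $\operatorname{Var}q_H(\bar X)\le CH^d$.

*Bias.* We have
$$\mathbb Eq_H(\bar X)=\frac{c_0\theta}{g_0}\int\Psi(w)\|w\|^{-2\nu-d}\Big(1+\frac{\alpha^2H^2}{\|w\|^2}\Big)^{-\nu-d/2}dw.$$
For all $x\ge0$, the function $(1+x)^{-\nu-d/2}$ differs from its Taylor polynomial of degree $u_0-1$ by at most $Cx^{d/4}$. The resulting integrals converge, since $2\ell-2\nu>d/2$. So the mean is $\theta$, plus a linear combination of $(\alpha H)^{2i}$ for $1\le i<u_0$, plus $O(H^{d/2})$. The weights $\varpi_u$ cancel the middle terms.

*Regression term.* We have $H^{-\nu}\nabla_\ell\bar{\mathrm m}_{\mathbf i}=O(H^{\ell-\nu})=O(H^{d/2})$. Therefore $\mathbb E\{q_H(\bar Z)-q_H(\bar X)\}^2\le CH^d$.

*Sampling error.* Each cube contains $nH^d\ge H^{-2\nu}$ observations. Lemma S.4 gives
$$\mathbb E\{\widehat q_H-q_H(\bar Z)\}^2\le C\Big\{\frac{H^{d-2\nu}}{nH^d}+\frac{H^{d-4\nu}}{(nH^d)^2}\Big\}\le CH^d.$$

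The same bounds hold at each scale $uH$, and the projection does not increase the error. ∎

## S4 Proof of Theorem 4(i)

The following calculation uses the Fourier method and the local nondeterminism of Berman (1973) and Pitt (1978).

**Proposition S.1.** *If $\nu<1$ and $U\ge1$, then $\mathbb E\{\mathcal E(U)/e(\theta,U)-1\}^2\le CU^{-2b}$.*

*Proof.* Put $\lambda=U^{-1/\nu}$, so that $e(\theta,U)\asymp\lambda^d$. Let $\Gamma_X(x)=\operatorname{Var}\{X(x)-X(0)\}$. The series expansion of the Matérn covariance shows that, on $[-1,1]^d$,
$$\Gamma_X(x)=c_\nu\theta\|x\|^{2\nu}+O(\|x\|^2),\qquad\Gamma_X(x)\ge c\|x\|^{2\nu},\qquad\|\nabla^2\Gamma_X(x)\|\le C\|x\|^{2\nu-2}.$$

*Mean.* For $u\in[U,2U]$,
$$\mathbb E|\varphi(u)|^2=\iint\cos[u\{\mathrm m(s)-\mathrm m(t)\}]\,e^{-u^2\Gamma_X(s-t)/2}\,ds\,dt.$$
Replacing the cosine by $1$ and $\Gamma_X$ by its leading term costs $O(U^2\lambda^{d+2})$. Extending the $t$-integral to $\mathbb R^d$ costs $O(\lambda^{d+1})$. Both errors are $O(\lambda^dU^{-b})$.

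*Variance.* We must integrate
$$\mathcal K=\operatorname{Cov}\big(\cos[u\{Z(s)-Z(t)\}],\ \cos[v\{Z(s')-Z(t')\}]\big)$$
over four points, and average over $u,v\in[U,2U]$. Write
$$x=\|s-t\|,\qquad x'=\|s'-t'\|,\qquad x_*=\max(x,x'),\qquad y=\|s-s'\|.$$
Let $\varrho$ be the covariance of the two increments, let $\mu,\mu'$ be their means, and put $\sigma^2=u^2\Gamma_X(s-t)+v^2\Gamma_X(s'-t')$. Then
$$\mathcal K=e^{-\sigma^2/2}\big[\cos u\mu\,\cos v\mu'\,\{\cosh(uv\varrho)-1\}+\sin u\mu\,\sin v\mu'\,\sinh(uv\varrho)\big].$$
Fix a large constant $C_2\ge4$.

*Case 1: $y\ge C_2x_*$.* Here $|\varrho|\le Cxx'y^{2\nu-2}$, so $uv|\varrho|\le\sigma^2/4$ when $C_2$ is large. Also $|\mu\mu'|\le Cxx'$. Put $\zeta=2b\nu=\min(\nu,4-4\nu)$, which is less than $d$. Then
$$|\mathcal K|\le CU^4x_*^4\,y^{4\nu-4}e^{-cU^2x_*^{2\nu}}\le CU^4x_*^{4\nu+\zeta}\,y^{-\zeta}e^{-cU^2x_*^{2\nu}}.$$
The integral is at most $C\lambda^{2d+\zeta}=C\lambda^{2d}U^{-2b}$.

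*Case 2: $y<C_2x_*$.* We use
$$|\mathcal K|\le e^{-\sigma^2/2}+\sum_\pm e^{-\sigma_\pm^2/2},\qquad\sigma^2_\pm=\operatorname{Var}[u\{X(s)-X(t)\}\pm v\{X(s')-X(t')\}].$$
The first term integrates to $O(\lambda^{3d})$.

Suppose the four points $x_i$ are split into groups $J$ and $J^c$ at distance $\delta$. Then
$$\operatorname{Var}\sum_iw_iX(x_i)\ge c\Big(\sum_{i\in J}w_i\Big)^2\delta^{2\nu}. \tag{S.6}$$
Indeed, let $\chi$ be smooth and supported in the open unit ball, with $\chi(0)=1$. The function $1-\prod_{i\in J}[1-\chi\{(\cdot-x_i)/\delta\}]$ equals $1$ on $J$ and $0$ on $J^c$. Its $\mathcal H$-norm is at most $C\delta^{-\nu}$, and (S.6) follows from the reproducing property.

Let $D$ be the diameter of the four points, and let $\delta_*$ be the largest of their nearest-neighbour distances. By (S.6), $\sigma_\pm^2\ge cU^2\delta_*^{2\nu}$. Configurations with $D\le(C_2+2)\delta_*$ therefore contribute $O(\lambda^{3d})$.

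In any other configuration, the graph joining points within distance $\delta_*$ is disconnected and has no isolated vertex. It thus consists of two pairs, of lengths $l_1,l_2\le\delta_*$. These pairs are not $\{s,t\}$ and $\{s',t'\}$, because $D\le(C_2+2)x_*$. Their distance is at least $D-2\delta_*\ge x/2$. The coefficients in either pair have a sum of modulus at least $|u-v|$. Two applications of (S.6) give
$$\sigma_\pm^2\ge c\{U^2(l_1^{2\nu}+l_2^{2\nu})+(u-v)^2x^{2\nu}\}.$$
Averaging over $u,v$ produces a factor $C/(Ux^\nu)$. Integrating over $s',t'$ produces $C\lambda^{2d}$. Since $x^{-\nu}$ is integrable, the contribution is $O(\lambda^{2d}/U)$.

Finally, $\lambda^d\le U^{-1}\le U^{-2b}$. ∎

*Proof of Theorem 4(i).* Put $\delta=t-\tau$. Given $Z$, the mean of $\widehat\varphi_t$ is the degree $k$ Taylor polynomial of the entire function $e^{\delta u^2/2}\varphi(u)$.

The first $k$ empirical moments differ from their conditional means by at most $(Ck)^kn^{-1/2}$ in $L^2$. Since $k\log k=o(\log n)$, the stochastic error of $\widehat\varphi_t(u)$ is $O_P(k^{Ck}n^{-1/2})=o_P(e^{-k})$, uniformly in $t$ and $|u|\le8U$.

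For $|u|\le2U'$, Cauchy's estimate on the circle of radius $2eU'$ bounds the truncation error by
$$C\exp(-k+2eU'\|Z\|_\infty+2e^2|\delta|U'^2).$$
Fix any constant $C_3$. Uniformly over $U'\le4U$ and $|\delta|U'^2\le C_3U$, we obtain
$$\widehat{\mathcal E}_t(U')^{1/2}=e^{\delta U'^2x^2/2}\,\mathcal E(U')^{1/2}+o_P(e^{-k/2})\quad\text{for some }x\in[1,2]. \tag{S.7}$$

By Proposition S.1 and (S.7), the criterion (3) is $O_P(1)$ at the true parameter. It is therefore $O_P(1)$ at the minimizer. Now let $\delta=\widetilde\tau_n-\tau$. Whenever (S.7) applies,
$$\delta U'^2x^2+\frac d{2\nu}\log(\widetilde\theta_n/\theta)=O_P(U'^{-b}). \tag{S.8}$$

It applies to $U'=\sqrt U$, because $\delta$ is bounded. This gives $|\delta|\le C/U$ with probability tending to one. It then also applies to $U'=U$ and $U'=4U$. The coefficients of $\delta$ in these two equations differ by at least $12U^2$. Subtracting them gives $\delta=O_P(U^{-2-b})$, and (S.8) then gives the rate for $\widetilde\theta_n$. ∎

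## S5 Proof of Theorem 4(ii)

Put $\delta_n=(\log n)^{-1/2-\epsilon}$. Since $\epsilon$ is arbitrary, it suffices to show that no positive estimator has $|\log T_n-\log\theta|\le\delta_n$ with nonvanishing probability.

The conditional probability of this event given $(\theta,Z)$ lies in $[0,1]$. We may therefore replace the law of $(\theta,Z)$ by any fixed probability law that dominates it.

*Step 1: reduction to a squared Brownian bridge.* By Girsanov's theorem, one dominating law is $Z(s)=B(Ts)$ and $\theta=T/2$. Here $B$ is Brownian motion with a standard normal starting point, and $T$ is an independent exponential variable of rate $1/2$. Let $L$ be the occupation density of $B$ at time $T$. Then $T=\int L$, and the data are a sample from $(L/T)*\phi_\tau$.

Condition on $B(0)$ and $B(T)$, and call them $x<y$ in increasing order. Ray's theorem (Ray 1963; Borodin and Salminen 2002, Chapter V) describes $L$ as a Markov process:

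- $L(x)$ is exponentially distributed.
- On $[x,y]$, $L$ has generator $2l\partial_l^2+(2-2l)\partial_l$.
- Moving outwards from $x$ and from $y$, it has generator $2l\partial_l^2-2l\partial_l$ and is absorbed at zero.

Girsanov's theorem removes the drift $-2l$ and leaves squared Bessel processes of dimensions $2$ and $0$. A squared Bessel process of dimension $0$, conditioned on its absorption time, is a bridge of dimension $4$ to zero. Bridges of dimensions $2$ and $4$ between positive values have equivalent laws. For both facts see Pitman and Yor (1982).

Given $x,y$ and the endpoints of the support of $L$, the pair $(L(x),L(y))$ has a density. The conditional law of $L$ is therefore dominated by that of a squared Bessel bridge of dimension $4$ from zero to zero.

After conditioning and rescaling, we face the following problem. Let $W$ be a standard Brownian bridge in $\mathbb R^4$ on $[0,1]$, and put $\mathsf S_i=\int x^i\|W(x)\|^2dx$. We observe a sample from $(\|W\|^2/\mathsf S_0)*\phi_\tau$, for some fixed $\tau>0$, and must estimate $\log\mathsf S_0$.

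*Step 2: reduction to moments.* Let $k=\lceil\log n\rceil$ and $\mathsf S=(\mathsf S_0,\dots,\mathsf S_k)$. Suppose two distributions on $[0,1]$ share their first $k$ moments. The Hermite expansion in Lemma S.2 bounds the $\chi^2$ divergence of their convolutions with $\phi_\tau$ by $C\sum_{i>k}\tau^{-i}/i!=o(1/n)$. The data can thus be simulated from $\mathsf S/\mathsf S_0$, up to $o(1)$ in total variation.

We claim that
$$d_{\rm TV}(\mathsf S,e^t\mathsf S)\le C|t|\,k^{(1+\epsilon)/2}. \tag{S.9}$$
Assume this, and let $T_n$ be a randomized function of $\mathsf S/\mathsf S_0$. For each fixed $i$, the event
$$|\log T_n-\log\mathsf S_0-3i\delta_n|\le\delta_n$$
has the same probability as for $i=0$, up to $o(1)$. These events are disjoint, so that probability tends to zero.

To prove (S.9), put $M=\lceil k^{1+\epsilon}\rceil$. We construct $V$ with a divergence satisfying $\mathbb E\Delta^2\le CM$, such that
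$$\int p\,W\cdot(W-V)=0\quad\text{whenever }\deg p\le k. \tag{S.10}$$
Then $\frac d{dt}\mathbb EG(e^t\mathsf S)=\frac12\mathbb EG(e^t\mathsf S)\Delta$ for smooth compactly supported $G$, and (S.9) follows.

*Step 3: local matching.* Partition $[0,1]$ at the points $\sin^2(i\pi/2M)$. The intervals have lengths $h_i\ge M^{-2}$. Let $V_0$ be the piecewise linear interpolant of $W$. By (D1), its divergence has variance at most $8M$. From now on, condition on $V_0$.

Rescale the $i$th interval to $[0,1]$ and divide $W$ by $\sqrt{h_i}$. The result $w$ is an affine function plus a standard bridge $\xi_i$, and the $\xi_i$ are independent. Moreover,
$$\|w\|_\infty\ge\|\xi_i\|_\infty/2,\qquad[w]_{1/4}\le2\|w\|_\infty+[\xi_i]_{1/4}.$$
Hence the component of $w$ in some fixed direction exceeds $\|w\|_\infty/2$ on an interval of length
$$t_i=c\,(1+[\xi_i]_{1/4}/\|\xi_i\|_\infty)^{-4}.$$

Fix an integer $J$, on which constants may now depend. Apply Lemma S.3 to $\xi_i$, with polynomials of degree less than $J$ and
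$$|p|=\|w\|_\infty\|p\|_\infty,\qquad\langle Ap,g\rangle=\int p\,w\cdot g,\qquad F(p)=\int p\,w\cdot\xi_i.$$
By equivalence of norms on polynomials, $p$ has constant sign and modulus at least $ct_i^J\|p\|_\infty$ on a subinterval of length $ct_i$ of the interval just found. Testing with a bump gives $\|Ap\|\ge ct_i^{J+3/2}|p|$. The lemma therefore applies with
$$\Lambda=C(t_i^{-J-3/2}+1/\|\xi_i\|_\infty),\qquad\rho=C(1+\|\xi_i\|_\infty).$$
These variables have all moments, and their law does not depend on $i$ or $k$.

Scale the solutions back and add them to obtain $V_1$. By independence and (D2), its divergence has variance at most $CM$. The residual $g_1=W-V_0-V_1$ satisfies $\int\tilde p\,W\cdot g_1=0$ for every piecewise polynomial $\tilde p$ of degree less than $J$.

*Step 4: global correction.* For $\deg p\le k$, the Bernstein–Markov inequality (DeVore and Lorentz 1993, Chapter 8) states that
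$$|p^{(J)}(x)|\le C\big\{\sqrt{x(1-x)}/k+k^{-2}\big\}^{-J}\|p\|_\infty.$$
Throughout the $i$th interval, $h_i\le C\{\sqrt{x(1-x)}/M+M^{-2}\}$. The piecewise Taylor approximation $\tilde p$ of degree $J-1$ thus satisfies
$$\|p-\tilde p\|_\infty\le Ck^{-\epsilon J}\|p\|_\infty. \tag{S.11}$$

Apply Lemma S.3 once more, now to $W-V_0$, with polynomials of degree at most $k$ and
$$|p|=\|p\|_\infty,\qquad\langle Ap,g\rangle=\int p\,W\cdot g,\qquad F(p)=\int p\,W\cdot g_1=\int(p-\tilde p)\,W\cdot g_1.$$

For large $k$, the case $J=1$ of (S.11) shows that $p$ has constant sign and modulus at least $|p|/2$ on some whole interval of the partition. A bump there gives
$$\|Ap\|\ge c\,|p|\min_ih_i^2\|\xi_i\|_\infty t_i^{3/2}.$$
The sum involving $\partial_iA$ is bounded by a constant. We may therefore take $\|\Lambda\|_{L^q}\le C_qM^5$.

The last expression for $F$ holds identically, so it may be differentiated. With (S.11) and the bounds of Step 3, it gives $\|\rho\|_{L^q}\le C_qMk^{-\epsilon J}$.

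The solution $V_2$ thus has a divergence of $L^2$ norm at most $CM^{16}k^{-\epsilon J}$. This is bounded if $J\ge16(1+\epsilon)/\epsilon$. The direction $V=V_0+V_1+V_2$ satisfies (S.10). ∎

## S6 Proof of Theorem 5

Draw $\vartheta$ from $\Pi$, then the data, and then $\theta'$ from the posterior. Given the data, $\theta$ and $\theta'$ have the same law. For any estimator $T_n$, therefore,
$$1-\mathcal C_n(2\delta)\le2\,\mathbb P(|T_n-\theta|>\delta).$$
Choose $\Theta$ with prior mass arbitrarily close to one, and apply Theorem 3 or Theorem 4(i). In the second case, let $U\log\log n/\log n$ tend to zero slowly enough relative to $M_n$. This proves the statements with limit one.

For the converse, suppose $\delta\to0$ and $\delta^2I_{n,N}\to0$ locally uniformly in $\vartheta$. Fix $(\alpha,\tau,\beta)$ and a compact interval $K\subset(0,\infty)$. For each fixed $i$, the laws of the data at $\theta$ and $\theta+3i\delta$ merge in total variation, uniformly on $K$. Shifting the variable of integration gives
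$$\int_K\mathbb P_\vartheta(|\theta'-\theta|\le\delta)\,d\theta=\int_K\mathbb P_\vartheta(|\theta'-\theta-3i\delta|\le\delta)\,d\theta+o(1).$$
The events on the right are disjoint in $i$, so the left side tends to zero. Since $\Pi$ has a density, $\mathcal C_n(\delta)\to0$. Theorem 1 supplies the stated values of $\delta$. The final assertion is Theorem 4(ii), applied to the randomized estimator $\theta'$. ∎
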